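# Reading Dependencies from Bayesian Networks of Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a minimal directed independence map of a graphoid that satisfies composition and weak transitivity. Peña gave a sound and complete criterion for reading dependencies from $G$ when $G$ is a polytree. We extend the criterion to every directed acyclic graph. For two variables and any conditioning set, the extension runs in polynomial time and identifies exactly the dependencies shared by all such graphoids with map $G$. This notion of completeness is stronger than the original one. For polytrees, we establish it for sets of variables too.

## 1 INTRODUCTION

The missing edges of a minimal directed independence map $G$ guarantee independencies, and its minimality guarantees some dependencies. Bouckaert [1995] showed how to read dependencies between adjacent sets of nodes, for any graphoid. Peña [2007] reached non-adjacent nodes by assuming composition and weak transitivity, and by requiring $G$ to be a polytree. His criterion is complete in that it finds everything derivable by a certain list of rules. Peña [2010] later dispensed with composition, still for polytrees only. Analogous criteria are known for arbitrary undirected graphs [Peña et al., 2009] and covariance graphs [Peña, 2013]. Wermuth [2012] traces dependencies in regression graphs under the same two properties, but without a completeness theorem.

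We remove the polytree assumption. Call a dependence *forced* by $G$ if it holds in every graphoid that satisfies the two properties and has $G$ as a minimal directed independence map. We define a graphical criterion $dep$ and prove that, for every directed acyclic graph, all nodes $A,B$ and every conditioning set $\mathbf Z$,

$$dep(A,B|\mathbf Z)\iff A\not\perp B|\mathbf Z\text{ is derivable}\iff A\not\perp B|\mathbf Z\text{ is forced}.$$

Hence no other valid way of reasoning from these assumptions, such as case analysis, can yield a further dependence between two variables. For sets of variables, the criterion is sound on every graph. It is complete on polytrees, again in the stronger sense, but not on all graphs.

Section 2 fixes the notation, and Section 3 gives two ways of constructing graphoids with the two properties. Section 4 contains the criterion, its soundness and completeness, and a characterization of the graphs that guarantee faithfulness. Section 5 discusses the limits of the results.

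## 2 PRELIMINARIES

All models are over a finite set $\mathbf U$, and juxtaposition denotes union. A *graphoid* is a set of statements $\mathbf X\perp\mathbf Y|\mathbf Z$ on disjoint sets that is closed under the following properties [Pearl, 1988]:

- symmetry in $\mathbf X$ and $\mathbf Y$;
- decomposition and weak union: $\mathbf X\perp\mathbf{YW}|\mathbf Z$ implies $\mathbf X\perp\mathbf Y|\mathbf Z$ and $\mathbf X\perp\mathbf Y|\mathbf{ZW}$;
- contraction: $\mathbf X\perp\mathbf Y|\mathbf{ZW}$ and $\mathbf X\perp\mathbf W|\mathbf Z$ imply $\mathbf X\perp\mathbf{YW}|\mathbf Z$;
- intersection: $\mathbf X\perp\mathbf Y|\mathbf{ZW}$ and $\mathbf X\perp\mathbf W|\mathbf{ZY}$ imply $\mathbf X\perp\mathbf{YW}|\mathbf Z$.

Throughout, $G$ is a directed acyclic graph (DAG). We write $Pa$ for parents and $An$ for ancestors. Every node is its own ancestor and descendant. A set $\mathbf N$ is *ancestral* if $An(\mathbf N)=\mathbf N$. A *polytree* is a DAG with no undirected cycle. In a polytree, $A:B$ denotes the path between $A$ and $B$, when there is one.

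A *collider*, or head-to-head node, of a path is an interior node into which both path edges point. A path is *unblocked* by $\mathbf Z$ if its colliders are in $An(\mathbf Z)$ and its other nodes are outside $\mathbf Z$. We write $sep(\mathbf X,\mathbf Y|\mathbf Z)$ if no unblocked path joins $\mathbf X$ and $\mathbf Y$. The DAG is an *independence map* of a graphoid $p$ if every separation is an independence in $p$. It is a *minimal directed independence (MDI) map* if no edge can be removed without losing this property. In particular, an independence map is minimal if $V\not\perp W|Pa(V)\setminus W$ for every edge $W\to V$.

For an ancestral set $\mathbf N\supseteq\mathbf Z$, the *family graph* $F(\mathbf N,\mathbf Z)$ is the following bipartite graph. It has a *variable vertex* $V$ for each $V\in\mathbf N\setminus\mathbf Z$ and a *family vertex* $[V]$ for each $V\in\mathbf N$. The vertices $W$ and $[V]$ are adjacent when $W=V$ or $W\in Pa(V)$. This is the usual factor graph with the variables in $\mathbf Z$ deleted.

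We use three standard facts.

- $sep(\mathbf X,\mathbf Y|\mathbf Z)$ holds iff no path joins $\mathbf X$ and $\mathbf Y$ in $F(An(\mathbf{XYZ}),\mathbf Z)$. This restates the moralization criterion [Lauritzen, 1996]. Consequently, the absence of a path for a larger ancestral set also implies separation.
- $sep(A,B|\mathbf Z)$ fails iff some walk from $A$ to $B$ has all its collider occurrences in $\mathbf Z$ and all its other occurrences outside $\mathbf Z$ [Shachter, 1998].
- Given its parents and any further non-descendants, a node is separated from its remaining non-descendants.

## 3 CWT GRAPHOIDS

Following Peña [2007], a *CWT graphoid* is a graphoid with two more properties:

- composition: $\mathbf X\perp\mathbf Y|\mathbf Z$ and $\mathbf X\perp\mathbf W|\mathbf Z$ imply $\mathbf X\perp\mathbf{YW}|\mathbf Z$;
- weak transitivity: $\mathbf X\perp\mathbf Y|\mathbf Z$ and $\mathbf X\perp\mathbf Y|\mathbf ZV$, for a single node $V$, imply $\mathbf X\perp V|\mathbf Z$ or $V\perp\mathbf Y|\mathbf Z$.

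Regular Gaussian distributions are examples, as are distributions faithful to a DAG. Our completeness proofs need more examples than these. The next two lemmas belong to the theory of gaussoids [Lněnička & Matúš, 2007, Boege et al., 2019], and we include their short proofs.

**Lemma 1** *Let $\Sigma$ be a complex symmetric matrix indexed by $\mathbf U$ whose principal minors are non-zero. Put $\Sigma_{\mathbf{XY}\cdot\mathbf Z}=\Sigma_{\mathbf X,\mathbf Y}-\Sigma_{\mathbf X,\mathbf Z}\Sigma_{\mathbf Z,\mathbf Z}^{-1}\Sigma_{\mathbf Z,\mathbf Y}$, and declare $\mathbf X\perp\mathbf Y|\mathbf Z$ when this matrix is zero. The result is a CWT graphoid.*

**Proof:** Symmetry, decomposition and composition are immediate. Weak union and contraction follow from
$$\Sigma_{\mathbf{XY}\cdot\mathbf{ZW}}=\Sigma_{\mathbf{XY}\cdot\mathbf Z}-\Sigma_{\mathbf{XW}\cdot\mathbf Z}\Sigma_{\mathbf{WW}\cdot\mathbf Z}^{-1}\Sigma_{\mathbf{WY}\cdot\mathbf Z}.$$
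So does weak transitivity, because a non-zero column times a non-zero row is non-zero. Finally, $\mathbf X\perp\mathbf Y|\mathbf Z$ holds iff the inverse of the principal submatrix on $\mathbf{XYZ}$ has a zero $(\mathbf X,\mathbf Y)$ block. This gives intersection. $\square$

**Lemma 2** *Suppose that a relation $A\perp B|\mathbf K$, symmetric in $A$ and $B$, satisfies the following for all distinct $A,B,C\notin\mathbf K$.*

*(a) If $A\perp C|\mathbf K$, then $A\perp B|\mathbf K$ is equivalent to $A\perp B|\mathbf KC$.*

*(b) If $A\perp B|\mathbf KC$ and $A\perp C|\mathbf KB$, then $A\perp B|\mathbf K$.*

*(c) If $A\perp B|\mathbf K$ and $A\perp B|\mathbf KC$, then $A\perp C|\mathbf K$ or $C\perp B|\mathbf K$.*

*Declare $\mathbf X\perp\mathbf Y|\mathbf Z$ when $A\perp B|\mathbf Z$ for all $A\in\mathbf X$ and $B\in\mathbf Y$. The result is a CWT graphoid.*

**Proof:** Symmetry, decomposition and composition hold by definition, and (c) gives weak transitivity. If $A\perp\mathbf W|\mathbf Z$, then adding the nodes of $\mathbf W$ one at a time with (a) shows that $A\perp B|\mathbf Z$ is equivalent to $A\perp B|\mathbf{ZW}$. This gives weak union and contraction.

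By weak union, the premises of intersection imply $A\perp B|\mathbf Z(\mathbf T\setminus B)$ for all $A\in\mathbf X$ and $B\in\mathbf T$, where $\mathbf T=\mathbf{YW}$. By (b), this property of $\mathbf T$ survives the removal of any element. Shrinking $\mathbf T$ to each singleton gives the conclusion. $\square$

## 4 READING DEPENDENCIES

We recall the derivations of Peña [2007]. Let $Pre(V)$ be the predecessors of $V$ in a fixed topological order. The *dependence base* contains $V\not\perp(Pre(V)\setminus Pa(V))W\,|\,Pa(V)\setminus W$ for each edge $W\to V$. A dependence is *derivable*, or in the *CWT graphoid closure*, if it follows from the base by the contrapositives of the seven properties. A disjunction in a conclusion may be resolved only when $sep$ rules out one alternative. Every derivable dependence is forced.

Contraction derives $V\not\perp W|Pa(V)\setminus W$ from the base. Besides this and symmetry, we need four rules.

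- **R1.** If $sep(X,\mathbf W|\mathbf ZY)$, then $X\not\perp Y|\mathbf Z$ yields $X\not\perp Y|\mathbf{ZW}$.
- **R2.** If $sep(X,\mathbf W|\mathbf Z)$, then $X\not\perp Y|\mathbf{ZW}$ yields $X\not\perp Y|\mathbf Z$.
- **R3.** If $sep(X,Y|\mathbf Z)$, then $X\not\perp V|\mathbf Z$ and $V\not\perp Y|\mathbf Z$ yield $X\not\perp Y|\mathbf ZV$.
- **R4.** If $sep(X,Y|\mathbf ZV)$, then $X\not\perp V|\mathbf Z$ and $V\not\perp Y|\mathbf Z$ yield $X\not\perp Y|\mathbf Z$.

R1 is decomposition followed by intersection, and R2 is weak union followed by composition. R3 and R4 are the two forms of weak transitivity.

To state the criterion, fix distinct $A,B\notin\mathbf Z$ and put
$$\mathbf N=An(AB\mathbf Z),\qquad F=F(\mathbf N,\mathbf Z).$$
Suppose that $A$ and $B$ are connected in $F$. The *cut nodes* are the variable vertices that lie on every path from $A$ to $B$ in $F$, including $A$ and $B$. All these paths visit them in the same order. The *span* of two consecutive cut nodes $X,Y$ is the union of the components of $F-\{X,Y\}$ that are adjacent to both.

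**Definition 1** *Let $X,Y$ be consecutive cut nodes, and let $\mathbf S$ be the set of nodes $V$ such that $[V]$ is in their span. The pair is a* funnel *if there is a node $D\in\mathbf S\cap(XY\mathbf Z)$ with no proper descendant in $\mathbf S$, such that each $E\in\{X,Y\}\setminus D$ has a directed path $E\to V_1\to\dots\to V_r=D$ satisfying:*

*(i) $[V_1]$ is the only neighbour of $E$ in the span;*

*(ii) each of $V_1,\dots,V_{r-1}$ is outside $XY\mathbf Z$ and has exactly one child in $\mathbf N$.*

**Definition 2** *We write $dep(A,B|\mathbf Z)$ if $A$ and $B$ are connected in $F$ and every pair of consecutive cut nodes is a funnel. We write $dep(\mathbf X,\mathbf Y|\mathbf Z)$ if $dep(A,B|\mathbf K)$ for some $A\in\mathbf X$, $B\in\mathbf Y$ and $\mathbf Z\subseteq\mathbf K\subseteq(\mathbf{XYZ})\setminus(AB)$.*

Deciding $dep(A,B|\mathbf Z)$ takes $O(|\mathbf U|)$ graph searches: one per vertex to find the cut nodes, and a constant number per span.

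For example, in $\{A\to C\to B,\ W\to C,\ W\to B\}$ with $\mathbf Z=\emptyset$, the only cut nodes are $A$ and $B$. They form a funnel with $D=B$. As a second example, consider
$$G_*=\{A\to B\to K\to L,\ W\to B,\ W\to L\}.$$
Here $dep(A,B|K)$ holds. However, $dep(A,B|KL)$ fails, because $[L]$ is now in the span and $L$ is a descendant of $B$. This happens even though the edge $A\to B$ is the only path between $A$ and $B$.

We begin with soundness.

**Theorem 1** *Let $G$ be any DAG. If $dep(\mathbf X,\mathbf Y|\mathbf Z)$, then $\mathbf X\not\perp\mathbf Y|\mathbf Z$ is derivable.*

**Proof:** By decomposition and weak union, it suffices to treat $dep(A,B|\mathbf Z)$. Fix a funnel $X,Y$, and put $\mathbf Z_0=\mathbf Z\cap An(\mathbf S)$ and $\mathbf Z'=\mathbf Z_0\setminus D$. Name the ends so that $X\ne D$, and let $X=V_0\to\dots\to V_r=D$ be its path. Put
$$\mathbf V=\{V_1,\dots,V_r\},\qquad\mathbf W=Pa(\mathbf V)\setminus(X\mathbf{VZ}).$$

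All of $[V_1],\dots,[V_r]$ lie in the span. Hence each node of $\mathbf W$ is in the span or equals $Y$. By (i) and (ii), the only parent of $V_i$ in $X\mathbf V$ is $V_{i-1}$. By (ii) and the condition on $D$, the descendants of $V_1$ in $An(\mathbf S)$ are exactly $\mathbf V$. Therefore $An(\mathbf S)\setminus\mathbf V$ is ancestral, and $F(An(\mathbf S)\setminus\mathbf V,\mathbf Z')$ is a subgraph of $F$ that omits $[V_1]$. By (i), every path in $F$ from $X$ to $Y$ or to the span passes through $[V_1]$. It follows that $sep(X,\mathbf W|\mathbf Z')$, and also that $sep(X,Y|\mathbf Z')$ if $Y\neq D$. We can now derive, for $1\le i\le r$,

(1) $V_i\not\perp V_{i-1}|Pa(V_i)\setminus V_{i-1}$ from the base;

(2) $V_i\not\perp V_{i-1}|\mathbf Z'\mathbf W$ by R1 on (1), as $\mathbf Z'\mathbf W$ contains the other parents of $V_i$ and none of its descendants;

(3) $X\not\perp V_i|\mathbf Z'\mathbf W$ by (2), R4 and induction on $i$, as $sep(X,V_i|\mathbf Z'\mathbf WV_{i-1})$ for $i>1$;

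(4) $X\not\perp D|\mathbf Z'$ by R2 on (3).

If $D=Y$, then $\mathbf Z'=\mathbf Z_0$. Otherwise $D\in\mathbf Z_0$, the same argument gives $Y\not\perp D|\mathbf Z'$, and R3 applies. In both cases we obtain

(5) $X\not\perp Y|\mathbf Z_0$.

List $\mathbf Z\setminus\mathbf Z_0$ in topological order as $K_1,K_2,\dots$, and put $\mathbf Z_j=\mathbf Z_0K_1\cdots K_j$. The node $K_j$ has no child in $An(\mathbf{SZ}_j)$, and this ancestral set meets $\mathbf Z$ exactly in $\mathbf Z_j$. Thus $F(An(\mathbf{SZ}_j),\mathbf Z_{j-1})$ is a subgraph of $F$ together with a leaf $K_j$ attached to $[K_j]$. Since $[K_j]$ is outside the span, it cannot have both a path to $X$ avoiding $Y$ and a path to $Y$ avoiding $X$. So $sep(X,K_j|\mathbf Z_{j-1}Y)$ or $sep(Y,K_j|\mathbf Z_{j-1}X)$ holds. Repeated use of R1 turns (5) into $X\not\perp Y|\mathbf Z$.

Finally, let $A=C_0,\dots,C_k=B$ be the cut nodes. We have $sep(A,C_{i+1}|\mathbf ZC_i)$ for $0<i<k$. Hence R4 combines the dependencies $C_i\not\perp C_{i+1}|\mathbf Z$ into $A\not\perp B|\mathbf Z$. $\square$

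For completeness, we factor a partial covariance and compare its factors with those of the principal minors. Drton et al. [2024] use such factorizations to study a Gaussian DAG model with one extra independence. Our task is to recover the funnels from the factorization, and we need some preparation.

A *matching* of an induced subgraph of a family graph will always mean one that covers all its variable vertices. The subgraph is *matchable* if it has one. A path $Q$ from $A$ to $B$ in $F$ is *feasible* if $F-Q$, obtained by deleting the vertices of $Q$, is matchable. A *tail* of a collider $C$ is a directed path from $C$ whose last node, and no other, is in $\mathbf Z$. It may consist of $C$ alone. The tree in the next lemma is familiar from completeness proofs for $sep$ [Geiger & Pearl, 1988, Meek, 1995].

**Lemma 3** *Let $\pi$ be an unblocked path from $A$ to $B$ with the fewest colliders, and choose a tail for each collider. The tails are pairwise disjoint and meet $\pi$ only in their first nodes. Moreover, $F$ has a feasible path.*

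**Proof:** Suppose the tail of $C$ meets $\pi$ again, first at $W$. Replace the part of $\pi$ between $C$ and $W$ by that piece of the tail. The new path is unblocked, and $C$ is no longer a collider. If $W$ has become a collider, then the removed part began with an edge out of $W$, and by acyclicity it contained a further collider. Either way, the number of colliders has dropped. Next, suppose two tails meet. Joining them at a first common node replaces at least two colliders by one. This proves the first claim.

Let $T$ be the tree formed by $\pi$ and the tails. Call a node a *head* if an edge of $T$ points to it. The non-colliders of $\pi$, including $A$ and $B$, and the family vertices of the heads on $\pi$ form a path $Q$ in $F$. Match each tail node outside $\mathbf Z$ to the family vertex of its successor on the tail. Match each variable vertex $V$ outside $T$ to $[V]$. This is a matching $J_0$ of $F-Q$. $\square$

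Introduce an indeterminate $m_e$ for each edge $e$ of $F(\mathbf U,\emptyset)$, and write $m_J$ for the product over an edge set $J$. Let $M$ be the matrix with a row for each family vertex, a column for each variable vertex, entries $m_e$ on the edges and zeros elsewhere. For an induced subgraph $H$ with corresponding submatrix $M_H$, put
$$g(H)=\det(M_H^{\top}M_H),\qquad\Gamma_H=\begin{pmatrix}-I&M_H\\M_H^{\top}&0\end{pmatrix}.$$
An empty determinant is 1. We have $\det\Gamma_H=\pm g(H)$. By the Cauchy–Binet formula, $g(H)$ is the sum of the squares of the minors of $M_H$ that use all the columns. So $g(H)\neq0$ iff $H$ is matchable. For distinct vertices $s,t$, grouping the terms of the determinant expansion by their path from $s$ to $t$, as in Jones & West [2005], gives

$$\text{the }(s,t)\text{ cofactor of }\Gamma_H=\sum_{Q\text{ a path from }s\text{ to }t\text{ in }H}\pm\, m_Q\,g(H-Q).\tag{6}$$

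Let $P=M^{\top}M$ and $\Sigma=P^{-1}$, and let $n$ be the $(A,B)$ cofactor of $\Gamma_F$. By Schur complementation, $\Sigma_{AB\cdot\mathbf Z}$ is the $(A,B)$ entry of $\Gamma_{F(\mathbf U,\mathbf Z)}^{-1}$. A childless node $V\notin AB\mathbf Z$ is a leaf attached to $[V]$ by an edge $e$. Deleting $V$ and $[V]$ divides both the determinant and the cofactor by $\pm m_e^2$. Repeating such deletions gives

$$\Sigma_{AB\cdot\mathbf Z}=\pm\frac n{g(F)},\qquad\det P_{\mathbf U\setminus\mathbf L,\mathbf U\setminus\mathbf L}=(\text{a monomial})\cdot g(F(An(\mathbf L),\mathbf L))\quad\text{for all }\mathbf L\subseteq\mathbf U.\tag{7}$$

Formula (6) also shows the following.

(8) If $Q$ is feasible and $J$ is a matching of $F-Q$, then setting the indeterminates outside $Q\cup J$ to zero turns $n$ into $\pm m_Qm_J^2$.

By (6), (8) and Lemma 3, $n$ is the zero polynomial iff $sep(A,B|\mathbf Z)$.

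Let $\Delta$ be the product of all the $m_e$ and all the principal minors of $P$. It is a non-zero polynomial.

**Lemma 4** *At every complex point with $\Delta\neq0$, the matrix $\Sigma$ defines a CWT graphoid with MDI map $G$.*

**Proof:** The principal minors of $\Sigma$ are the complementary ones of $P$ divided by $\det P$, so Lemma 1 applies. By (7) and composition, $G$ is an independence map. For an edge $A\to B$, take $\mathbf Z=Pa(B)\setminus A$. The only path from $A$ to $B$ in $F$ is $Q=(A,[B],B)$, and $F-Q=F(An(Pa(B)),Pa(B))$. By (6) and (7), $\Sigma_{AB\cdot\mathbf Z}\neq0$. So $G$ is minimal. $\square$

A *cell* is a connected component of $F(An(\mathbf L),\mathbf L)$ for some $\mathbf L\subseteq\mathbf U$. A cell that contains $V$ also contains $[V]$. Taking $\mathbf L=\mathbf U$ shows that every single family vertex is a cell. The *degree at a vertex* of a polynomial is its total degree in the indeterminates of the edges at that vertex. It is additive under multiplication.

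**Lemma 5** *Let $H$ be a cell.*

*(a) If $V\in H$, $V\to W$ and $[W]\notin H$, then $[W']\notin H$ for every descendant $W'$ of $W$.*

*(b) $H$ is matchable, and so is $H-s$ for every vertex $s$ of $H$.*

*(c) If $H$ has a variable vertex, then $g(H)$ has degree 2 at every vertex of $H$ and is irreducible over $\mathbb R$.*

*(d) Any two vertices of $H$, possibly equal, are joined by a path in $H$ whose complement in $H$ is matchable.*

**Proof:** (a) We have $W\notin An(\mathbf L)$, since otherwise $[W]$ would be adjacent to $V$. Hence $W'\notin An(\mathbf L)$.

(b) Match each $V$ to $[V]$. This fails only when $s=[V]$ and $V\in H$. In that case, take a shortest directed path from $V$ to $\mathbf L$, and rematch each of its nodes but the last to the family vertex of its successor.

(c) Every edge $e=sV$, where $s$ is the family vertex, belongs to a matching: match $H-s$ and then rematch $V$ to $s$. For each matching $J$, the monomial $m_J^2$ occurs in $g(H)$. So $g(H)$ has degree 2 in each $m_e$. Its degree at any vertex is at most 2, hence exactly 2.

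Suppose $g(H)=hh'$ over $\mathbb R$. If both factors have positive degree at a family vertex $s$, then $h$ has degree 1 there. Give generic real values to the indeterminates not at $s$. Then $h$ has a real zero in the remaining ones, whereas $g(H)\ge g(H-s)>0$ by Cauchy–Binet and (b). This is a contradiction. Hence each $m_e$ occurs in only one factor, and that factor has degree 2 at both ends of $e$. Edges sharing a vertex therefore occur in the same factor. As $H$ is connected, the other factor is constant.

(d) For equal vertices, use (b). For $s\neq t$, let $\gamma$ be the $(s,t)$ cofactor of $\Gamma_H$. Jacobi's identity reads
$$\det\Gamma_{H-s}\det\Gamma_{H-t}-\gamma^2=\det\Gamma_H\det\Gamma_{H-\{s,t\}}.$$
If $\gamma=0$, then the irreducible $g(H)$ divides $g(H-s)$ or $g(H-t)$. These are non-zero and have degree 0 at $s$ and at $t$ respectively, which contradicts (c). So $\gamma\ne0$, and (6) supplies the path. $\square$

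We can now prove completeness.

**Theorem 2** *Let $G$ be any DAG. If $A\not\perp B|\mathbf Z$ is forced by $G$, and in particular if it is derivable, then $dep(A,B|\mathbf Z)$.*

**Proof:** *Step 1: factoring $n$.* By Lemma 4, $\Delta$ vanishes at every complex zero of $n$. By the Nullstellensatz, $n$ divides a power of $\Delta$. It does so over $\mathbb R$, since both polynomials are real. By (7) and Lemma 5(c), $n$ is a non-zero constant times a monomial $\mu$ times a product of polynomials $g(H_i)$, where the $H_i$ are cells with variable vertices. In particular, $sep(A,B|\mathbf Z)$ fails. Take $\pi,T,Q,J_0$ as in Lemma 3 and its proof.

Apply (8) to any feasible path and any matching of its complement. Each $g(H_i)$ becomes a divisor of a monomial and is non-negative at real points, so its exponents are even. The indeterminates with odd exponent in $\mu$ are therefore exactly those of the path. Hence **$Q$ is the only feasible path**. Applying (8) to $Q$ and $J_0$ now gives

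$$n=c\,m_Q\,m_J^2\prod_ig(H_i)\qquad\text{for some }J\subseteq J_0\text{ and }c\ne0.\tag{9}$$

By (6), $n$ has degree 1 at $A$ and $B$, degree 2 at the other variable vertices of $F$, and degree at most 2 at its family vertices. It has degree 0 at vertices outside $F$. Comparing degrees in (9) shows that $Q$, the edges of $J$ and the $H_i$ lie in $F$, are vertex-disjoint, and cover all variable vertices of $F$. Regard each uncovered family vertex of $F$ as a one-vertex cell. From now on, "cell" means one of these or one of the $H_i$. Call a family vertex *tied* if it is in no cell, that is, if it is on $Q$ or covered by $J$.

Let $V_0\to\dots\to V_r$ be a tail. The vertex $[V_0]$ is on $Q$. If $i<r$ and $[V_i]$ is tied, then $V_i$ is neither in a cell nor on $Q$, so $J$ matches it to $[V_{i+1}]$. By induction, all tail edges are in $J$. Thus the tied vertices are those $[V]$ for which $V$ is a head or belongs to
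$$\mathbf O=\{V\notin T:\ J\text{ matches }V\text{ to }[V]\}.$$
Moreover, the indeterminate of each edge of $T$ divides $n$. Setting it to zero amounts to deleting that edge from $G$, and it makes $\Sigma_{AB\cdot\mathbf Z}$ vanish identically. Therefore:

(10) Deleting any edge of $T$ from $G$ makes $sep(A,B|\mathbf Z)$ hold.

*Step 2: neighbours of cells.*

(11) Every neighbour in $F$ of a family vertex $s$ of a cell $H$ is in $H$ or on $Q$.

Suppose that $s$ has another neighbour $V$. Combine $J$ with matchings of $H-s$ and of the other cells, and rematch $V$ to $s$. By (8), $m_{sV}$ occurs in $n$. This contradicts (9).

It follows that, if a variable vertex is covered by $J$, then each of its children in $\mathbf N$ is a head or is in $\mathbf O$. Each node of $\mathbf O$ has a child in $\mathbf N$, because it is outside $AB\mathbf Z$. So a directed path leads from it, through $\mathbf O$, to a head.

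Consequently every tied vertex has an *escape*: a path to a family vertex of $Q$ whose earlier vertices are paired off by edges of $J$. It is built as follows.

- From $[V]$ with $V\in\mathbf O$, go to $V$ and then to $[W]$ for a child $W\in\mathbf N$.
- From $[V_i]$, where $V_i$ is on a tail and $i>0$, go to $V_{i-1}$ and then to $[V_{i-1}]$.
- Stop on reaching $Q$.

If an escape from $[V]$ ends at $[C]$, then $V$ is an ancestor of $C$ or of the last node of the tail of $C$.

*Step 3: neighbours of $Q$.* A cell *hangs from* a variable vertex $V$ of $Q$ if $V$ is its only outside neighbour in $F$.

(12) Every edge $Vs$ of $F$ at a variable vertex $V$ of $Q$ is an edge of $Q$ or leads into a cell that hangs from $V$.

Suppose not. We build a detour that starts with $Vs$ and ends at another vertex of $Q$. If $s$ is tied, follow its escape. Otherwise $s$ lies in a cell $H$ with an outside neighbour $t\neq V$. Cross $H$ from $s$ to a neighbour of $t$ using Lemma 5(d), and step to $t$. By (11), either $t$ is a variable vertex of $Q$, or $t$ is tied and we follow its escape.

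Replace the part of $Q$ between the ends of the detour by the detour. The interior of the discarded part is matchable: match each variable vertex to its neighbour in the direction of $V$. The unused edges of $J$, the untouched cells and the remainder of $H$ supply the rest of a matching. We have found a second feasible path, a contradiction.

(13) A variable vertex $V$ of $Q$ that is not a cut node has only two neighbours in $F$.

Otherwise, by (12), an edge $Vs$ leads into a cell $H$ that is a component of $F-V=F(\mathbf N,\mathbf ZV)$. Since $V$ is not a cut node, $sep(A,B|\mathbf ZV)$ fails. Lemma 3 gives a feasible path $Q'$ of $F-V$, which necessarily avoids $H$. In a matching of $F-V-Q'$, replace the part inside $H$ by a matching of $H-s$, and add $Vs$. This shows that $Q'$ is feasible in $F$, although $Q'\ne Q$.

*Step 4: the tails.*

(14) A tail node $V\notin\mathbf Z$ has only one child in $\mathbf N$.

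Let $V$ be on the tail of $C$, and suppose it has a second child. By Step 2, a directed path $\rho$ with no edge of $T$ leads from $V$, through $\mathbf O$, to a head $W$. If $W$ is on the same tail, then it comes after $V$ by acyclicity. So $\rho$ bypasses an edge of the tail, contrary to (10).

Otherwise, by symmetry, assume that $W$ is in the component of $T-C$ that contains $B$. Follow the edges of $T$ forwards from $W$ for as long as possible. By acyclicity we do not reach $C$. So we stop at $B$, or at the end of the tail of a collider $C'$ between $C$ and $B$.

Now walk along $\pi$ from $A$ to $C$, down the tail to $V$, along $\rho$, and along the directed path just found. If this does not end at $B$, climb the tail back to $C'$ and continue along $\pi$ to $B$. At each other collider met on $\pi$, go down its tail and back. The collider occurrences of this walk are exactly its occurrences of nodes in $\mathbf Z$. The walk avoids the edge of $\pi$ that enters $C$ from the side of $B$. This contradicts (10).

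*Step 5: the funnels.* Let $X,Y$ be consecutive cut nodes, and let $Q_0$ be the part of $Q$ strictly between them. No other vertex of $Q$ is in their span, for otherwise $X$ or $Y$ could be bypassed. By (12), each of $X$ and $Y$ has exactly one neighbour in the span, namely its neighbour on $Q_0$. Thus the span is the single component containing $Q_0$.

A node $V$ with two outgoing edges on $\pi$ has a third neighbour $[V]$ in $F$. By (13), there is no such node strictly between $X$ and $Y$. So the part of $\pi$ between $X$ and $Y$ is either a directed path, or two directed paths that meet at a collider. Let $D$ be the last node of the directed path in the first case, and the last node of the collider's tail in the second. Then $D\in\mathbf S\cap(XY\mathbf Z)$. The directed paths in $T$ from $X$ and $Y$ to $D$ satisfy (i) by the previous paragraph, and they satisfy (ii) by (13) and (14).

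It remains to show that no $W'\in\mathbf S$ is a proper descendant of $D$. An escape from a tied vertex of the span stays in the span, so it ends on $Q_0$. Hence every tied vertex $[W]$ of the span has $W\in An(D)$. This settles the case where $[W']$ is tied.

Suppose that $[W']$ lies in a cell $H$. Then $H$ is contained in the span and has an outside neighbour there. By (13), this neighbour is not a variable vertex of $Q_0$. By (11), it is therefore a tied vertex $[W]$, where $W$ is a child of a variable vertex of $H$. Lemma 5(a) shows that $W'$ is not a descendant of $W$. Since $W\in An(D)$, it is not a descendant of $D$ either. $\square$

We now turn to sets of variables in a polytree. Given $\mathbf Z$, call a node $C\notin\mathbf Z$ *split* if it has directed paths to at least two nodes of $\mathbf Z$, each path containing no other node of $\mathbf Z$. The criterion of Peña [2007] asks for an unblocked path between $\mathbf X$ and $\mathbf Y$ with no split collider. He proved that it captures the derivable dependencies. We show that it captures all the forced ones.

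**Theorem 3** *Let $G$ be a polytree. The following are equivalent: $\mathbf X\not\perp\mathbf Y|\mathbf Z$ is forced; some unblocked path between $\mathbf X$ and $\mathbf Y$ has no split collider; $dep(\mathbf X,\mathbf Y|\mathbf Z)$.*

**Proof:** Let $A:B$ be unblocked with no split collider. The graph $F$ is a forest, so the cut nodes are the non-colliders of $A:B$. Consecutive ones are joined by an edge or through one collider. Let $D$ be the head of that edge or the end of that collider's tail. A tail node outside $\mathbf Z$ with two children in $\mathbf N$ would make the collider split. Also, every node of $\mathbf S\setminus D$ is reached from $D$ through a parent of $D$, so it is not a descendant of $D$. Thus every pair is a funnel, and $dep(A,B|\mathbf Z)$ holds. In turn, $dep$ implies a forced dependence by Theorem 1.

For the remaining implication, we construct a CWT graphoid in which split colliders block. Let $\mathbf L(C)$ be the set of nodes $V$ such that $C:V$ starts with an edge out of $C$. Two sets *agree on* a third if they have the same intersection with it. For every $\mathbf K\subseteq\mathbf U$, make the following definitions.

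- An interior node *$\mathbf K$-obstructs* a path if it is a non-collider in $\mathbf K$ or a $\mathbf K$-closed collider. A path with no such node is *$\mathbf K$-open*.
- $\mathbf R(C,\mathbf K)$ consists of $C$ and, if $C\notin\mathbf K$, all $V\in\mathbf L(C)$ such that $C:V$ is $\mathbf K$-open.
- $C$ is *$\mathbf K$-closed* if ($\alpha$) $\mathbf K$ contains no descendant of $C$, or ($\beta$) $C$ is split and $\mathbf K$ agrees with $\mathbf Z$ on $\mathbf R(C,\mathbf Z)$.

The recursion is well founded, because a collider $W$ of $C:V$ with $V\in\mathbf L(C)$ has $\mathbf L(W)\subsetneq\mathbf L(C)$. Note that, if a $\mathbf K$-open path from $V$ ends with an edge into $W$, then it extends to a $\mathbf K$-open path from $V$ to each node of $\mathbf R(W,\mathbf K)$. We need three facts.

(15) If $\mathbf K'$ agrees with $\mathbf K$ on $\mathbf R(C,\mathbf K)$, then $\mathbf R(C,\mathbf K')=\mathbf R(C,\mathbf K)$, and $C$ is $\mathbf K'$-closed iff it is $\mathbf K$-closed.

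We use induction on $|\mathbf L(C)|$. The equality is trivial if $C\in\mathbf K$. Otherwise, follow a path from $C$ into $\mathbf L(C)$. Every node $W$ up to and including the first $\mathbf K$-obstruction is in $\mathbf R(C,\mathbf K)$. If $W$ is a collider, then also $\mathbf R(W,\mathbf K)\subseteq\mathbf R(C,\mathbf K)$. So the first obstruction, or its absence, is the same for $\mathbf K$ and $\mathbf K'$. This proves the equality.

Condition ($\alpha$) has the same value for both sets, because the first node of $\mathbf K$ on a directed path from $C$ lies in $\mathbf R(C,\mathbf K)$. If ($\beta$) holds for one of the sets, then the equality gives $\mathbf R(C,\mathbf K)=\mathbf R(C,\mathbf Z)$, so ($\beta$) holds for the other.

(16) If $C$ is $\mathbf K$-closed and $V\in\mathbf R(C,\mathbf K)\setminus\mathbf K$, then $C$ is not $\mathbf KV$-closed.

A set satisfying ($\beta$) contains at least two descendants of $C$. If $\mathbf K$ satisfies ($\alpha$), then $\mathbf R(C,\mathbf K)$ is the set of descendants of $C$. So $\mathbf KV$ contains exactly one descendant and satisfies neither condition. If $\mathbf K$ satisfies ($\beta$), then $\mathbf KV$ fails ($\alpha$), and it disagrees with $\mathbf Z$ at $V\in\mathbf R(C,\mathbf K)=\mathbf R(C,\mathbf Z)$.

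(17) Let $A,B,C$ lie in one component, and let $V$ be their *median*, the node common to $A:B$, $A:C$ and $C:B$. Adding $C$ to $\mathbf K$ does not change whether a node $W\ne V$ obstructs $A:B$.

Indeed, an interior node $W\neq V$ of $A:B$ differs from $C$. If it is a collider, then $W:C$ starts along $A:B$. So $C\notin\mathbf R(W,\mathbf K)$, and (15) applies.

Declare $A\perp B|\mathbf K$ when no $\mathbf K$-open path joins $A$ and $B$. We check the conditions of Lemma 2.

- (a) Let $A\perp C|\mathbf K$, and let $W$ be an interior node of $A:B$ such that $A:W$ is $\mathbf K$-open. Then $W\ne C$, and $C\notin\mathbf R(W,\mathbf K)$ if $W$ is a collider. By (15), the first obstruction of $A:B$, or its absence, is the same for $\mathbf K$ and $\mathbf KC$.

- (b) Suppose that the premises hold but $A:B$ is $\mathbf K$-open. By (a), so is $A:C$. By (17), the median $V$ is interior to both paths. It starts to obstruct $A:B$ when $C$ is added, and $A:C$ when $B$ is added. As $V\neq B,C$, it must be a collider of both paths. But then $C\notin\mathbf R(V,\mathbf K)$, so adding $C$ cannot close it, by (15).

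- (c) Suppose that $A:C$ and $C:B$ are $\mathbf K$-open and $A:B$ is not. Only the median $V$ can obstruct $A:B$. If it were a non-collider in $\mathbf K$, it would also obstruct $A:C$ or $C:B$. So it is a $\mathbf K$-closed collider. Either $V=C$, or $V$ is a non-collider of the open path $A:C$. In both cases $C\in\mathbf R(V,\mathbf K)$. By (16) and (17), $A:B$ is $\mathbf KC$-open.

We obtain a CWT graphoid. Open paths between nodes outside $\mathbf K$ are unblocked, and single edges are open, so $G$ is an MDI map of it. Every split node is $\mathbf Z$-closed. Hence $\mathbf X\perp\mathbf Y|\mathbf Z$ holds in this graphoid whenever every unblocked path between $\mathbf X$ and $\mathbf Y$ has a split collider. $\square$

A graphoid is *faithful* to $G$ if its independencies are exactly the separations in $G$. Peña [2007, Theorem 6] showed that a CWT graphoid is faithful to an MDI map that is a directed tree. We can determine all the graphs with this property.

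**Theorem 4** *Every CWT graphoid with MDI map $G$ is faithful to $G$ iff $G$ is a polytree in which the descendants of each node with two or more parents form a directed path.*

**Proof:** In such a polytree no collider is ever split, so Theorem 3 gives faithfulness. In any other polytree, some node $C$ with parents $A,B$ has a descendant with two children. Let $\mathbf Z$ consist of these children. Then $A:B$ is unblocked and $C$ is split, so $A\not\perp B|\mathbf Z$ is not forced.

Finally, suppose that $G$ has an undirected cycle. Choose an edge $A\to B$ on it, and let $\mathbf Z$ be the set of colliders of the other path from $A$ to $B$ along the cycle. Both this path and the edge are unblocked. If $A\not\perp B|\mathbf Z$ were forced, we could take $T$ to be the edge in the proof of Theorem 2, and the other path would contradict (10). $\square$

## 5 DISCUSSION

Theorems 1 and 2 determine which dependencies between two variables follow from an MDI map of a CWT graphoid, whatever its topology. They also show that Peña's rules suffice to derive all of them. Theorem 3 gives the same conclusion for sets in a polytree. Two limits remain.

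First, Definition 2 is not complete for sets in every DAG. Consider
$$\{A\to V\to C\to B,\ A\to C,\ A\to B,\ W\to C,\ W\to B\}.$$
From $A\not\perp B|CW$, weak union and composition derive $A\not\perp BC|\emptyset$. Yet $dep$ fails for each of $(A,B|\emptyset)$, $(A,B|C)$, $(A,C|\emptyset)$ and $(A,C|B)$. By Theorem 2, none of these four dependencies is forced. A complete criterion for sets therefore cannot work by exhibiting one forced pair as in Definition 2.

Second, our completeness is relative to all CWT graphoids, which is the class in Peña's theorems. We do not claim that the counterexamples come from probability distributions, and a smaller class can share more dependencies. In $G_*$, for instance, the polynomial $n$ for $(A,B|KL)$ is a monomial times $m_{W[W]}^2+m_{W[L]}^2$. It has no real zero with non-zero coordinates, so every regular Gaussian distribution with MDI map $G_*$ has $A\not\perp B|KL$. Theorem 2 shows that this fact does not follow from the CWT graphoid properties.
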